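# Reunion probabilities of $N$ vicious walkers: a short proof of the three large $N$ regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ non-intersecting Brownian motions on $[0,L]$ with absorbing, periodic or reflecting boundary conditions. Schehr, Majumdar, Comtet and Forrester derived, partly from scaling ansätze, the large $N$ behavior of the normalized reunion probability below, near and above a critical size $L_c\propto\sqrt N$. We prove these three results for the three models by one short argument. For fixed $L/L_c<1$ we obtain the Douglas–Kazakov rate function and its third order transition. In the critical window we obtain the Tracy–Widom limits with their $N^{-1/3}$ corrections and an error $O(N^{-2/3})$. To the right of this window, for bounded $L/L_c$, we obtain the tail with its prefactor and locate the crossover of the periodic model. The last two regimes come from a single contour kernel whose entries are elementary functions.

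## 1 Introduction

Vicious walkers are random paths that are forbidden to meet [Fi84]. The probability that $N$ such Brownian paths in a box of size $L$ reunite at their starting point is, after normalization, a partition function of two-dimensional Yang–Mills theory on the sphere [SMCR08, FMS11]. For large $N$ it therefore undergoes the Douglas–Kazakov transition [DK93]. Schehr, Majumdar, Comtet and Forrester [SMCF13] described its left tail, central part and right tail for three boundary conditions. The purpose of this paper is to give a short proof of that description.

We first recall the Tracy–Widom distributions. Let $q$ be the solution of $q''=sq+2q^3$ with $q(s)\sim{\rm Ai}(s)$ as $s\to\infty$, and put

$$D_\pm(s)=\exp\Big(-\frac12\int_s^\infty (x-s)q(x)^2dx\pm\frac12\int_s^\infty q(x)\,dx\Big).\tag{1}$$

The GOE and GUE distributions are $\mathcal F_1=D_-$ and $\mathcal F_2=D_+D_-$. Let $A_s$ be the operator on $L^2(0,\infty)$ with kernel ${\rm Ai}(x+y+s)$. Then $\mathcal F_2(s)=\det(1-A_s^2)$ [TW94] and $\mathcal F_1(s)=\det(1-A_s)$ [FS05], so that

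$$D_\pm(s)=\det(1\pm A_s).\tag{2}$$

We use (2) only to identify the limits. The other inputs are the Karlin–McGregor formula and textbook analysis.

Several parts of the picture already have rigorous proofs, by different methods. Liechty [Li12] proved the Tracy–Widom limits through a Riemann–Hilbert analysis of discrete orthogonal polynomials. Baik and Liu [BL14] treated the periodic lattice sums in the critical window, using a Fredholm determinant and complex asymptotics of Hermite polynomials. Nguyen and Remenik [NR17] obtained a Hermite determinant for the absorbing model from path-integral kernels, and gave another proof of the GOE limit. These limit theorems are stated at leading order. The third order transition for ${\rm U}(N)$ was proved by Liechty and Wang [LW16] and by Lévy and Maïda [LM15].

The closest works to ours are [BL14] and [NR17]. We too start from a finite determinant. The simplification is to separate even from odd degrees and conjugate by a diagonal matrix, after which the sum over degrees is a geometric series. This leaves the kernel

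$$\frac{2u\,e^{\xi(2u-1)}}{(1-v)^2-u^2}\Big(\frac{1-u}{u}\Big)^{\nu}.$$

Its trace gives the right tail. Its Taylor expansion at $u=v=\frac12$ gives the central part, including the first correction. No asymptotics of orthogonal polynomials are needed. For the left tail we write the Douglas–Kazakov resolvent in two ways, which makes all the variational inequalities visible as signs of integrands.

Section 2 defines the models and states the results. Section 3 reduces the three models to one determinant, which is analyzed in Section 4. Sections 5 and 6 deduce the results for the segment and for the circle, and Section 7 concludes.

## 2 Models and main results

The walkers are standard Brownian motions started at $0<x_1<\dots<x_N<L$. Let $R_L$ be the probability density that they occupy the same positions at time $1$ without having met. The normalized reunion probability is the limit of $R_L/R_\infty$ as all $x_i\to0$. We use the following notation.

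| Model | Boundary conditions | Ratio | $n$ | $L_c$ | $t$ |
|---|---|---|---|---|---|
| A | absorbing | $\tilde F_N(L)$ | $2N$ | $\sqrt{2N}$ | $2^{11/6}N^{1/6}(L-L_c)$ |
| B | periodic | $\tilde G_N(L)$ | $N$ | $2\sqrt N$ | $2^{2/3}N^{1/6}(L-L_c)$ |
| C | reflecting | $\tilde E_N(L)$ | $2N$ | $\sqrt{2N}$ | $2^{11/6}N^{1/6}(L-L_c)$ |

In every model we put $h=L/L_c$, so that $t=2(2n)^{2/3}(h-1)$.

**Models A and C.** The Karlin–McGregor formula [KM59] states that $R_L=\det[P_L(x_i,x_j)]$, where $P_L$ is the transition density of one walker. In model A,

$$P_L(x,y)=\frac1L\sum_{k\in\frac\pi L\mathbb Z}e^{-k^2/2}\sin kx\,\sin ky .$$

In model C the sines become cosines. The function $\tilde F_N$ is also the distribution function of the maximal height of $N$ non-intersecting excursions.

**Model B.** Here $R_L=\det[P_L(x_i,x_j)]$ with

$$P_L(x,y)=\frac1L\sum_{k\in\frac{2\pi}L(\mathbb Z+\theta)}e^{-k^2/2}e^{ik(x-y)},\qquad \theta\in\{0,\tfrac12\}.$$

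The function $\tilde G_N$ of [SMCF13] has $\theta=0$ for every $N$. The probability density on the circle has $\theta=0$ for odd $N$ and $\theta=\frac12$ for even $N$ [LW16, Section 1]. We treat both values and write $\eta=(-1)^{2\theta}$. In models A and C, $\theta=0$ and $\eta=1$.

We now define the rate functions. Let $\mathbf K,\mathbf E$ be the complete elliptic integrals of modulus $k$. For $X\ge\pi^2$ the relations

$$a\,[2\mathbf E-(1-k^2)\mathbf K]=1,\qquad aX=4\mathbf K,\qquad b=ka\tag{3}$$

determine $k\in[0,1)$, $a$ and $b$, as we check in Section 4.1. For $0<h\le 1$ put $\phi_-(h)=\Phi(\pi^2/h^2)$, where

$$\Phi(\pi^2)=0,\qquad \Phi'(X)=\frac{a^2+b^2}{12}+\frac{X(a^2-b^2)^2}{96}-\frac1{2X}.\tag{4}$$

For $h>1$ put

$$\phi_+(h)=4\int_1^h\sqrt{y^2-1}\,dy=2h\sqrt{h^2-1}-2\ln\big(h+\sqrt{h^2-1}\big),\tag{5}$$

$$\Delta=\sqrt{1-h^{-2}},\qquad Q=\frac{e^{-n\phi_+(h)}}{4h^2\sqrt{2\pi n\Delta}}.$$

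**Theorem.** *The following statements hold as $N\to\infty$.*

**(i) Left tail.** *For fixed $0<h<1$,*

$$-\frac{\ln\tilde F_N}{N^2}\to2\phi_-(h),\qquad -\frac{\ln\tilde G_N}{N^2}\to\phi_-(h),\qquad-\frac{\ln\tilde E_N}{N^2}\to2\phi_-(h).$$

*For fixed $h\ge1$ these limits are zero. The function $\phi_-$ is analytic on $(0,1]$ and $\phi_-(h)=\frac83(1-h)^3+O((1-h)^4)$. The transition is therefore of third order.*

**(ii) Central part.** *For every $t_0\in\mathbb R$, uniformly in $t\ge t_0$,*

$$\begin{aligned}
\tilde F_N&=\mathcal F_1(t)-(4N)^{-1/3}\mathcal F_1'(t)+O(N^{-2/3}),\\
\ln\tilde G_N&=\ln\mathcal F_2(t)+\eta(-1)^{N-1}(2N)^{-1/3}q(t)+O(N^{-2/3}),\\
\tilde E_N&=(\mathcal F_2/\mathcal F_1)(t)+(4N)^{-1/3}(\mathcal F_2/\mathcal F_1)'(t)+O(N^{-2/3}).
\end{aligned}$$

**(iii) Right tail.** *If $t\to\infty$ and $h$ stays bounded, then*

$$1-\tilde F_N\sim(\Delta^{-1}+1)\,Q,\qquad 1-\tilde E_N\sim-(\Delta^{-1}-1)\,Q,$$

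$$\ln\tilde G_N=2\eta(-1)^{N-1}Q\,(1+o(1))+O\big(e^{-2N\phi_+(h)}\big).$$

*In particular, $1-\tilde G_N\sim2\eta(-1)^NQ$ for fixed $h>1$.*

**(iv) Crossover in model B.** *Let $t\to\infty$ with $h$ bounded, put $t_N=(\frac12\ln N)^{2/3}$, and fix $0<c<1$. Then*

$$\ln\tilde G_N\sim\begin{cases}\ln\mathcal F_2(t)&\text{if }t\le(1-c)t_N,\\ 2\eta(-1)^{N-1}Q&\text{if }t\ge(1+c)t_N.\end{cases}$$

In the notation of [SMCF13], $\phi^A_\pm=\phi^C_\pm=2\phi_\pm$ and $\phi^B_\pm=\phi_\pm$. Equation (4) reads $\Phi'=F_+'-F_-'$, with their $F_+'$ and with $F_-'=\frac1{2X}-\frac1{24}$. This corrects the sign of the logarithm in their $F_-$ and the order of the difference, and agrees with their cubic expansion.

The ranges of (ii) and (iii) overlap, so they prove the matching on the right. On the left, as in [SMCF13], matching means that the cubic expansion of $\phi_-$ agrees with the left Tracy–Widom tails. We claim no uniform estimate between (i) and (ii).

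## 3 Derivation of a common formula for the three models

For an integer $\nu\ge2$ write $\nu=2p+\kappa$ with $\kappa\in\{0,1\}$. Let $\Lambda_\nu=\{\kappa,\kappa+2,\dots,\nu-2\}$, a set of $p$ elements. Put

$$\xi=2nh^2,\qquad\alpha=\frac{\pi^2}{\xi},\qquad
Z_\nu=\frac{\det\Big[\sqrt\alpha\sum_{x\in\sqrt\alpha(\mathbb Z+\theta)}x^{j+k}e^{-x^2}\Big]_{j,k\in\Lambda_\nu}}{\det\Big[\int_{\mathbb R}x^{j+k}e^{-x^2}dx\Big]_{j,k\in\Lambda_\nu}}.\tag{6}$$

We claim that

$$\tilde F_N=Z_{n+1},\qquad\tilde G_N=Z_nZ_{n+1},\qquad\tilde E_N=Z_n.\tag{7}$$

If $f(x,y)=\sum f_{jk}x^jy^k$ is analytic near $0$, taking divided differences in rows and columns gives

$$\frac{\det[f(x_i,x_j)]}{\prod_{i<j}(x_i-x_j)^2}\longrightarrow\det[f_{jk}]_{0\le j,k<N}\qquad(x_i\to0).$$

We apply this to $P_L$ in model B, to $P_L$ as a function of $x^2,y^2$ in model C, and to $P_L/(xy)$ as a function of $x^2,y^2$ in model A.

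Up to row and column factors independent of $L$, the Taylor coefficients are Riemann sums for the moments of $e^{-k^2/2}$. For $L=\infty$ they are the corresponding integrals. In the variable $k/\sqrt2$ the mesh is $\sqrt\alpha$. We thus obtain the ratio (6), with index set $\Lambda_{2N+1}$ in model A, $\Lambda_{2N}$ in model C, and $\{0,\dots,N-1\}=\Lambda_N\cup\Lambda_{N+1}$ in model B. In the last case the determinants factor because the odd moments vanish. This proves (7).

The Cauchy–Binet formula turns (6) into a discrete Coulomb gas:

$$Z_\nu=c_\nu\,\alpha^{p^2+(\kappa-\frac12)p}\sum_{m\in(\mathbb Z+\theta)^p}\Omega(m),\qquad
\Omega(m)=\prod_{i<j}(m_i^2-m_j^2)^2\prod_i m_i^{2\kappa}e^{-\alpha m_i^2}.\tag{8}$$

The norms of the monic Hermite polynomials give $c_\nu^{-1}=p!\prod_{j\in\Lambda_\nu}(\sqrt\pi\,2^{-j}j!)$. We only need that $c_\nu$ is independent of $\alpha$.

## 4 Large $N$ analysis of the determinant $Z_\nu$

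Throughout this section $\nu\in\{n,n+1\}$ and $\sigma=\eta(-1)^\nu$. Sections 4.2–4.4 do not depend on Section 4.1.

### 4.1 The Coulomb gas and the left tail

Fix $h>0$ and put $X=\pi^2/h^2$, so that $\alpha=X/(2n)$. Let $\mathcal A$ be the set of even, compactly supported probability densities $\rho\le1$, and define

$$S_X(\rho)=\frac X2\int x^2\rho(x)\,dx-\iint\ln|x-y|\,\rho(x)\rho(y)\,dx\,dy,\qquad J(X)=\inf_{\mathcal A}S_X .$$

Since $\ln|x-y|\le|x|+|y|$, the function $J$ is finite on $(0,\infty)$. It is an infimum of affine functions, hence concave and continuous.

**From the sum to the minimum.** We first show that

$$\ln\sum_m\Omega(m)=2p^2\ln(2p)-2p^2J(X)+o(p^2).\tag{9}$$

The argument is the usual one for discrete Coulomb gases; compare [Jo00]. At the cost of a factor $e^{O(p\ln p)}$ we sum only over $0\le m_1<\dots<m_p$ with $\Omega(m)\neq0$. Let $\rho_m\in\mathcal A$ be the indicator function of the union of the intervals $\pm[m_i,m_i+1]/(2p)$. Then

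$$\int x^2\rho_m=\frac1{4p^3}\sum_i\Big(m_i^2+m_i+\frac13\Big).$$

For $i\ne j$, the mean of $\ln|x^2-y^2|$ over $[m_i,m_i+1]\times[m_j,m_j+1]$ is $\ln|m_i^2-m_j^2|+O(1/|i-j|)$. For $i=j$ it is $O(\ln(2+m_i))$, as is $\ln m_i^{2\kappa}$. Using $\ln(2+m)\le\ln p+(2+m)/p$ and $m/p\le1+m^2/p^2$, we get, uniformly in $m$,

$$\ln\Omega(m)=2p^2\ln(2p)-2p^2S_X(\rho_m)+O\Big(p\ln p+p\int x^2\rho_m\Big).\tag{10}$$

For the upper bound in (9), take a small $\delta>0$ and use $S_X(\rho_m)\ge J(X-2\delta)+\delta\int x^2\rho_m$. For large $p$, half of the last term absorbs the last error in (10). The other half leaves a factor at most $e^{-\delta\sum m_i^2/(4p)}$, whose sum over $m$ is $e^{O(p\ln p)}$. Then let $\delta\to0$.

For the lower bound, take $\rho\in\mathcal A$. Let $y_i$ be the smallest solution of $\int_0^{y_i}\rho=i/(2p)$, and keep the single term $m_i=\lfloor2py_i\rfloor+\theta$. These numbers are positive and distinct because $\rho\le1$. The densities $\rho_m$ are bounded by $1$, have a common compact support, and converge weakly to $\rho$. Since $\ln|x-y|$ is locally square integrable, $S_X(\rho_m)\to S_X(\rho)$. This proves (9).

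**The parameters.** The power series of $\mathbf K$ and $\mathbf E$ give

$$\mathbf K=\frac\pi2\sum_{j\ge0}\binom{-1/2}{j}^2k^{2j},\qquad 2\mathbf E-(1-k^2)\mathbf K=\frac\pi2\sum_{j\ge0}\binom{1/2}{j}^2k^{2j}.\tag{11}$$

By (3), $X$ is four times the product of these two series. It is thus a power series in $k^2$ with positive coefficients, and it increases from $\pi^2$ to $\infty$. Hence $k^2$ and $a$ are analytic functions of $X\in[\pi^2,\infty)$.

**The minimizer for $X>\pi^2$.** Here $0<b<a$. In the upper half-plane let $R(z)=\sqrt{(z^2-a^2)(z^2-b^2)}$, with $R(z)\sim z^2$ at infinity. Its boundary values are $|R|$ for $|x|>a$, $\ i\,{\rm sgn}(x)|R|$ for $b<|x|<a$, and $-|R|$ for $|x|<b$. The Schwarz formula $f(z)=\frac1{i\pi}\int\frac{{\rm Re}f(y)}{y-z}dy$, applied to $f=1/R$, gives

$$W(z):=R(z)\int_{-b}^b\frac{dy}{(z-y)|R(y)|}=i\pi-R(z)\int_a^\infty\frac{2z\,dy}{(y^2-z^2)|R(y)|}.\tag{12}$$

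The first expression is the one behind the solution of [DK93]. It is continuous up to the real axis off $[-b,b]$, and the second is continuous up to $(-a,a)$. So $W$ is continuous on the closed half-plane. On the real axis ${\rm Im}\,W$ is even and ${\rm Re}\,W$ is odd.

The first integrand in (12) is positive for $z=x>b$, and the second is positive for $0<x<a$. With $\rho={\rm Im}\,W/\pi$, we read off:

| | $0<x<b$ | $b<x<a$ | $x>a$ |
|---|---|---|---|
| $\rho(x)$ | $1$ | in $(0,1)$ | $0$ |
| ${\rm Re}\,W(x)$ | positive | $0$ | positive |

To expand $W$ at infinity, put $I_j=\int_{-b}^by^{2j}|R(y)|^{-1}dy$ and $c_\pm=(a^2\pm b^2)/2$. Since $R(z)=z^2-c_+-c_-^2/(2z^2)+O(z^{-4})$,

$$W(z)=I_0z-\frac{c_+I_0-I_1}z-\frac{M}{z^3}+O(z^{-5}),\qquad M=c_+I_1-I_2+\tfrac12c_-^2I_0 .$$

The substitution $y=b\sin\varphi$ gives $I_0=2\mathbf K/a$ and $I_1=2a(\mathbf K-\mathbf E)$. The relations (3) therefore say that $I_0=X/2$ and $c_+I_0-I_1=1$. Also, $\int_{-b}^b(y|R|)'dy=0$ gives $3I_2=4c_+I_1-(c_+^2-c_-^2)I_0$. Hence

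$$M=\frac{c_+}3+\frac{Xc_-^2}{12}.$$

The Schwarz formula applied to $i(Xz/2-W)$ now gives $Xz/2-W(z)=\int\rho(y)\,dy/(z-y)$. Thus $\rho$ has mass $1$ and second moment $M$, and $\rho\in\mathcal A$.

The even function $U(x)=\frac X2x^2-2\int\ln|x-y|\,\rho(y)\,dy$ has derivative $2\,{\rm Re}\,W$. By the table, it equals a constant $U_0$ for $b\le|x|\le a$. It is smaller on $|x|<b$, where $\rho=1$, and larger on $|x|>a$, where $\rho=0$. So if $\rho+f\in\mathcal A$, then $(U-U_0)f\ge0$ everywhere, and

$$S_X(\rho+f)-S_X(\rho)=\int(U-U_0)f-\iint\ln|x-y|\,f(x)f(y)\,dx\,dy\ge0 .$$

We used the classical fact that the double integral is nonpositive for bounded, compactly supported $f$ of integral zero [ST97, Lemma I.1.8].

Thus $\rho$ is a minimizer, and $J(X')\le J(X)+\frac12(X'-X)M$ for all $X'>0$. As $M$ is continuous in $X$, it follows that $J'(X)=M/2$. Comparing with (4),

$$J'(X)=\Phi'(X)+\frac1{2X}\qquad(X>\pi^2).\tag{13}$$

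**The rate function.** By (8) and (9),

$$-\frac{\ln Z_\nu}{2p^2}=J(X)-\frac12\ln X-d_\nu+o(1),$$

with $d_\nu$ independent of $X$. Section 4.3 shows that $Z_\nu\to1$ for every $X<\pi^2$. Hence $d_\nu$ converges, and its limit equals $J(X)-\frac12\ln X$ for all $X<\pi^2$, and by continuity at $X=\pi^2$. With (13) we conclude that

$$-\frac{2}{n^2}\ln Z_\nu\longrightarrow\begin{cases}\phi_-(h),&h<1,\\0,&h\ge1.\end{cases}\tag{14}$$

Finally, (11) gives $X=\pi^2(1+\frac12k^2+O(k^4))$ and $a^2X=4+\frac12k^4+O(k^6)$. Therefore

$$X\Phi'(X)=\frac{a^2X(1+k^2)}{12}+\frac{(a^2X)^2(1-k^2)^2}{96}-\frac12=\frac{k^4}4+O(k^6).$$

Integrating,

$$\Phi(X)=\frac{(X-\pi^2)^3}{3\pi^6}+O\big((X-\pi^2)^4\big),\qquad\phi_-(h)=\frac83(1-h)^3+O\big((1-h)^4\big).\tag{15}$$

### 4.2 General expression in terms of a contour kernel

Let $\psi_j$ be the orthonormal Hermite functions. Triangular row and column operations in (6) replace $x^je^{-x^2/2}$ by $\psi_j(x)$ and make the denominator $1$. Poisson summation then gives

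$$Z_\nu=\det(1+Y),\qquad Y=\sum_{\ell\ge1}Y_\ell,\qquad (Y_\ell)_{jk}=2\eta^\ell\int\psi_j(x)\psi_k(x)\cos(2\ell\sqrt\xi\,x)\,dx,\tag{16}$$

with $j,k\in\Lambda_\nu$. Each $Y_\ell$ is real symmetric, with operator norm at most $2$. For model A, equivalent determinants appear in [KIK08] and [NR17].

Define

$$w(u)=e^{\xi(2u-1)}\Big(\frac{1-u}u\Big)^n,\qquad g(u)=\begin{cases}2u,&\nu=n,\\2(1-u),&\nu=n+1,\end{cases}\qquad K(u,v)=\frac{g(u)w(u)}{(1-v)^2-u^2}.$$

The weight $w$ occurs in the one-instanton integrals of [GM94] and [SMCF13]. It also occurs in Rahman's Hankel kernel for bridges without a wall [Ra26].

**Lemma.** *Let $\Gamma$ be a positively oriented, piecewise smooth simple closed curve around $0$, contained in $\{|u|\le\frac12\}\setminus\{\frac12\}$. For every $r\ge1$, with $u_{r+1}=u_1$,*

$${\rm tr}\,Y_1^r=\sigma^r\oint_\Gamma\!\cdots\!\oint_\Gamma\ \prod_{i=1}^rK(u_i,u_{i+1})\frac{du_i}{2\pi i}.\tag{17}$$

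*Consequently $\det(1+Y_1)$ equals the Fredholm determinant $\det(1+\sigma K)$ on $\Gamma$, with measure $du/2\pi i$.*

*Proof.* Put $T_{jk}=\int\psi_j\psi_ke^{2i\sqrt\xi x}dx$ and $\beta=i\sqrt{2\xi}$. The generating function

$$\sum_j\psi_j(x)\frac{u^j}{\sqrt{j!}}=\pi^{-1/4}e^{-x^2/2+\sqrt2xu-u^2/2}$$

and a Gaussian integral give

$$\sum_{j,k\ge0}T_{jk}\frac{u^jv^k}{\sqrt{j!\,k!}}=e^{uv+\beta(u+v)-\xi}.$$

The coefficient of $v^k$ on the right is $e^{\beta u-\xi}(u+\beta)^k/k!$. Replacing $u$ by $-\beta u$, we get

$$T_{jk}=(-1)^j\,\frac{\sqrt{j!}\,\beta^{-j}}{\sqrt{k!}\,\beta^{-k}}\oint_\Gamma e^{\xi(2u-1)}\frac{(1-u)^k}{u^{j+1}}\frac{du}{2\pi i}.$$

On $\Lambda_\nu$ we have $Y_1=2\eta T$ and $\eta(-1)^j=\sigma$. The fraction in front of the integral is a diagonal conjugation, which cancels in traces. In ${\rm tr}\,Y_1^r$, the sum over the $i$-th index is then, with $u=u_i$ and $v=u_{i+1}$,

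$$\sum_{j\in\Lambda_\nu}\frac{(1-v)^j}{u^{j+1}}=\frac{u^{1-\nu}(1-v)^\nu}{(1-v)^2-u^2}-\frac{u^{1-\kappa}(1-v)^\kappa}{(1-v)^2-u^2}.$$

For $u,v$ on or inside $\Gamma$ we have $|1-v|>\frac12\ge|u|$. So both terms are analytic in $v$ there, and the second is also analytic in $u$.

Expand the product over $i$. Whenever the $i$-th factor contributes its second term, the $u_i$-integral vanishes by Cauchy's theorem. Only the product of the first terms remains. Since $2u^{1-\nu}(1-u)^\nu e^{\xi(2u-1)}=g(u)w(u)$, this is (17).

Both $\det(1+\lambda Y_1)$ and $\det(1+\lambda\sigma K)$ are entire in $\lambda$. By (17) their logarithms have the same Taylor series at $0$, so they are equal. ∎

Up to sign, $Y_\ell$ is $Y_1$ with $\xi$ replaced by $\ell^2\xi$. On a circle of radius $\varrho<\frac12$ we have $|(1-v)^2-u^2|\ge1-2\varrho$ and $|g|\le3$. Write $\|Y_\ell\|_2=({\rm tr}\,Y_\ell^2)^{1/2}$ for the Hilbert–Schmidt norm. The cases $r=1,2$ of (17) give

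$$\max\big(|{\rm tr}\,Y_\ell|,\|Y_\ell\|_2\big)\le\frac{3\,e^{-(\ell^2-1)\xi(1-2\varrho)}}{1-2\varrho}\oint_{|u|=\varrho}|w(u)|\frac{|du|}{2\pi}.\tag{18}$$

### 4.3 The right tail

Let $n,t\to\infty$ with $h$ bounded. From the definitions, and from $\phi_+'(h)\ge4\sqrt{2(h-1)}$,

$$n\Delta^3\asymp t^{3/2}\to\infty,\qquad n\phi_+(h)\ge\tfrac23t^{3/2}.\tag{19}$$

The weight $w$ has a saddle point at $u_*=(1-\Delta)/2$, where

$$u_*(1-u_*)=\frac n{2\xi}=\frac1{4h^2},\qquad w_*:=w(u_*)=e^{-\xi\Delta}\Big(\frac{1+\Delta}{1-\Delta}\Big)^n=e^{-n\phi_+(h)}.$$

Put $V=n\Delta/(1-u_*)^2\asymp n\Delta$. On the circle $u=u_*e^{i\varphi}$ we have $|1-u|^2=(1-u_*)^2+2u_*(1-\cos\varphi)$. The inequality $\ln(1+y)\le y$ and Taylor's formula give, respectively,

$$|w(u)|\le w_*e^{-V(1-\cos\varphi)},\qquad w(u)=w_*e^{-V\varphi^2/2+O(n|\varphi|^3)}.\tag{20}$$

For $\varrho=u_*$, the right side of (18) is therefore $O\big((n\Delta^3)^{-1/2}w_*e^{-(\ell^2-1)\xi\Delta}\big)$. Note that $\xi\Delta\to\infty$ and $e^{-\xi\Delta}\le w_*\le1$. It follows that $\|Y\|_2=o(w_*)$ and ${\rm tr}\,Y={\rm tr}\,Y_1+O(w_*^2)$. Since $Y$ is symmetric and small, $\ln\det(1+Y)={\rm tr}\,Y+O(\|Y\|_2^2)$. Hence

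$$\ln Z_\nu=\sigma\oint\frac{g(u)w(u)}{1-2u}\frac{du}{2\pi i}+O(w_*^2).\tag{21}$$

Let $f$ be either $1$ or $g(u)/(1-2u)$, and substitute $\varphi=y/\sqrt V$. The ratio $f(u)/f(u_*)$ is bounded on the circle, because $|1-2u|\ge\Delta$ and $u_*$ is bounded away from $0$. For fixed $y$, both $\varphi/\Delta$ and $n\varphi^3$ are $O((n\Delta^3)^{-1/2})$. So this ratio tends to $1$, and $w(u)/w_*\to e^{-y^2/2}$. By (20) and dominated convergence,

$$\oint f(u)w(u)\frac{du}{2\pi i}\sim f(u_*)\frac{u_*w_*}{\sqrt{2\pi V}}=f(u_*)\,Q.\tag{22}$$

By (19), $Q/\Delta\asymp t^{-3/4}w_*\to0$ and $w_*^2=o(Q/\Delta)$. Thus $Z_\nu\to1$, and

$$Z_\nu-1\sim\sigma\,\frac{g(u_*)}\Delta\,Q,\qquad g(u_*)=\begin{cases}1-\Delta,&\nu=n,\\1+\Delta,&\nu=n+1.\end{cases}\tag{23}$$

### 4.4 The double scaling limit

Put $\epsilon=(16n)^{-1/3}$. We show that, uniformly in $t\ge t_0$,

$$Z_\nu=D_\sigma(t\pm2\epsilon)+O(\epsilon^2),\tag{24}$$

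with the upper sign for $\nu=n$ and the lower sign for $\nu=n+1$. We have $h=1+2\epsilon^2t$, and we set

$$s=\epsilon(2\xi-4n)=t+\epsilon^2t^2\ge t_0,\qquad s'=s\pm2\epsilon .$$

**Removing the terms $\ell\ge2$.** For large $n$ we have $\xi\ge3n/2$. With $\varrho=\frac14$, (18) gives $\|Y_\ell\|_2\le2\cdot5^ne^{-\ell^2\xi/2}$, so $\|Y-Y_1\|=O((5e^{-3})^n)$. The matrices $1+Y$ and $1+Y_1$ have size $p\le(n+1)/2$ and norm at most $4$. Changing one column at a time,

$$|Z_\nu-\det(1+Y_1)|\le p\,4^{p-1}\|Y-Y_1\|=O\big(n(10e^{-3})^n\big).$$

This is exponentially small, since $10e^{-3}<1$.

**The contour.** In the Lemma, take for $\Gamma$ the boundary of $\{|u|\le\frac12,\ {\rm Re}\,u\le\frac12-\epsilon\}$. It consists of an arc and a vertical chord. The Fredholm series reads

$$\det(1+Y_1)=\sum_{r\ge0}\frac{\sigma^r}{r!}\int\det[H(u_i,u_j)]_{i,j=1}^r\prod_{i=1}^rd\mu(u_i),\tag{25}$$

where

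$$H(u,v)=\frac\epsilon{(1-v)^2-u^2},\qquad d\mu(u)=\frac{g(u)w(u)\,du}{2\pi i\,\epsilon}.$$

On $\Gamma$ we have $|H|\le1$, because $(\frac12+\epsilon)^2-\frac14\ge\epsilon$.

On the arc put $x=\frac12-{\rm Re}\,u\in[\epsilon,1]$. Then $|(1-u)/u|^2=1+8x$ and $8x-\ln(1+8x)\ge2x^2$. Hence, for small $\epsilon$,

$$|w(u)|\le e^{-sx/\epsilon-nx^2}\le\exp\Big[-\frac x\epsilon\Big(t_0+\frac1{16\epsilon}\Big)\Big]\le e^{-t_0-1/(16\epsilon)}.$$

So the total variation of $\mu$ on the arc is $O(\epsilon^2)$.

On the chord put $u=\frac12-\epsilon\zeta$, where $\zeta=1+iy$ and $|\zeta|^2\le1/\epsilon$. Then $g(u)=1\mp2\epsilon\zeta$, and

$$\ln w(u)=-2\xi\epsilon\zeta+n\ln\frac{1+2\epsilon\zeta}{1-2\epsilon\zeta}=\frac{\zeta^3}3-s\zeta+O(\epsilon^2|\zeta|^5).$$

The factor $g$ thus shifts $s$ to $s'$. This shift is the whole of the $N^{-1/3}$ correction. The chord is traversed with $y$ decreasing, so as a measure in $y$,

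$$d\mu=\exp\Big(\frac{\zeta^3}3-s'\zeta+O(\epsilon^2|\zeta|^5)\Big)\frac{dy}{2\pi}.$$

Let $d\mu_\infty=e^{\zeta^3/3-s'\zeta}dy/2\pi$ on the whole line $y\in\mathbb R$. We have $|e^{\zeta^3/3-s'\zeta}|=e^{1/3-s'-y^2}$, and $\epsilon^2|\zeta|^5\le\sqrt\epsilon\,(1+y^2)$ on the chord. So the two densities differ there by $O(\epsilon^2e^{-y^2/2})$. Outside the chord, $\mu_\infty$ has total variation $O(\epsilon^2)$.

For $v=\frac12-\epsilon\zeta'$ also on the chord, $u-v=-i\epsilon(y-y')$ is purely imaginary, and

$$e^{u-v}H(u,v)=\frac1{\zeta+\zeta'}\,\frac{e^{u-v}}{1+u-v}=\frac1{\zeta+\zeta'}+O\big(\epsilon^2(y^2+y'^2)\big).\tag{26}$$

The factor $e^{u-v}$ has modulus $1$ and does not change the determinants in (25).

**Passing to the limit.** In (25) we drop the arc, then replace $H$ by $1/(\zeta+\zeta')$, and then replace $\mu$ by $\mu_\infty$. By Hadamard's inequality each determinant is at most $r^{r/2}$ in modulus, and the replacement (26) changes it by $O(\epsilon^2r^{1+r/2}\sum_iy_i^2)$. Each of the three steps therefore changes the $r$-th term by at most $\epsilon^2C^rr^{2+r/2}/r!$, with $C$ depending only on $t_0$. This is summable in $r$.

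Up to $O(\epsilon^2)$, then, $Z_\nu$ is the Fredholm determinant of the kernel $\sigma/(\zeta+\zeta')$ with respect to $\mu_\infty$. We finish with a standard factorization:

$$\frac1{\zeta+\zeta'}=\int_0^\infty e^{-x(\zeta+\zeta')}dx,\qquad\int e^{-x\zeta}\,d\mu_\infty={\rm Ai}(x+s').$$

By Fubini's theorem, the powers of this kernel have the same traces as the powers of $\sigma A_{s'}$. By (2), its determinant is $D_\sigma(s')$.

Finally, $s-t=\epsilon^2t^2\ge0$, and by (1) the derivative $D_\sigma'$ decays faster than any power at $+\infty$. We may therefore replace $s'$ by $t\pm2\epsilon$ at a cost $O(\epsilon^2)$. This proves (24).

## 5 Walkers between absorbing or reflecting walls

Here $n=2N$, $\eta=1$ and $2\epsilon=(4N)^{-1/3}$. By (7), model A has $\nu=n+1$ and $\sigma=-1$, while model C has $\nu=n$ and $\sigma=+1$.

The left tail follows from (14) and (15), since $n^2/2=2N^2$. The right tail is (23). In the central part, (24) reads

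$$\tilde F_N=\mathcal F_1\big(t-(4N)^{-1/3}\big)+O(N^{-2/3}),\qquad\tilde E_N=\frac{\mathcal F_2}{\mathcal F_1}\big(t+(4N)^{-1/3}\big)+O(N^{-2/3}).$$

The second derivatives of $D_\pm$ are bounded on every half-line $[t_0-1,\infty)$, so Taylor's formula gives (ii). This proves the Theorem for models A and C.

## 6 Walkers on a circle

Here $n=N$, $2\epsilon=(2N)^{-1/3}$ and $\tilde G_N=Z_NZ_{N+1}$. The two factors carry the opposite signs $\sigma=\eta(-1)^N$ and $-\sigma$.

**Left tail.** By (14), each factor contributes $\frac12\phi_-(h)$ to the limit of $-N^{-2}\ln\tilde G_N$. This gives (i).

**Right tail.** We add the two instances of (21). Since $2u-2(1-u)=-2(1-2u)$, the denominator cancels:

$$\ln\tilde G_N=-2\sigma\oint w(u)\frac{du}{2\pi i}+O(w_*^2).$$

Now (22) with $f=1$ gives (iii).

**Central part.** By (1), the functions $D_\pm$ are bounded away from zero on $[t_0-1,\infty)$, and $(\ln D_+-\ln D_-)'=-q$. Hence (24) gives

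$$\ln\tilde G_N=\ln D_\sigma(t+2\epsilon)+\ln D_{-\sigma}(t-2\epsilon)+O(\epsilon^2)=\ln\mathcal F_2(t)-2\epsilon\sigma q(t)+O(\epsilon^2),$$

which is (ii).

**Crossover.** Since $q\sim{\rm Ai}$, we have, as $t\to\infty$,

$$q(t)=e^{-(\frac23+o(1))t^{3/2}},\qquad|\ln\mathcal F_2(t)|=e^{-(\frac43+o(1))t^{3/2}}.$$

Also $e^{\frac23t_N^{3/2}}=N^{1/3}$. If $t\le(1-c)t_N$, both $N^{-1/3}q(t)$ and $N^{-2/3}$ are therefore $o(|\ln\mathcal F_2(t)|)$, and (ii) gives the first case of (iv). If $t\ge(1+c)t_N$, then (19) gives

$$\frac{w_*^2}{Q}\asymp\sqrt{N\Delta}\;w_*=O\big(N^{1/3}t^{1/4}e^{-\frac23t^{3/2}}\big)\to0,$$

and (iii) gives the second case. This completes the proof of the Theorem. ∎

## 7 Conclusion

The three reunion probabilities are built from one determinant $Z_\nu$. The sign $\sigma$ selects the limit $\mathcal F_1$ or $\mathcal F_2/\mathcal F_1$, and the linear factor $g$ produces the $N^{-1/3}$ correction.

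On the circle two such determinants appear with opposite signs, and their leading traces cancel. This cancellation explains the crossover predicted in [SMCF13], which (iv) places at

$$L-2\sqrt N\sim2^{-4/3}N^{-1/6}(\ln N)^{2/3}.$$

The oscillation with $N$ comes from the choice $\theta=0$. When $\theta$ is chosen so that $R_L$ is a probability density, $\eta(-1)^{N-1}=1$ for every $N$. The crossover then remains, but the oscillation disappears.

## References

[BL14] J. Baik, Z. Liu, *Discrete Toeplitz/Hankel determinants and the width of non-intersecting processes*, Int. Math. Res. Not. (2014); arXiv:1212.4467.

[DK93] M. R. Douglas, V. A. Kazakov, *Large N phase transition in continuum QCD₂*, Phys. Lett. B **319**, 219 (1993).

[Fi84] M. E. Fisher, *Walks, walls, wetting, and melting*, J. Stat. Phys. **34**, 667 (1984).

[FMS11] P. J. Forrester, S. N. Majumdar, G. Schehr, *Non-intersecting Brownian walkers and Yang–Mills theory on the sphere*, Nucl. Phys. B **844**, 500 (2011).

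[FS05] P. L. Ferrari, H. Spohn, *A determinantal formula for the GOE Tracy–Widom distribution*, J. Phys. A **38**, L557 (2005).

[GM94] D. J. Gross, A. Matytsin, *Instanton induced large N phase transitions in two and four dimensional QCD*, Nucl. Phys. B **429**, 50 (1994).

[Jo00] K. Johansson, *Shape fluctuations and random matrices*, Commun. Math. Phys. **209**, 437 (2000).

[KIK08] N. Kobayashi, M. Izumi, M. Katori, *Maximum distributions of bridges of noncolliding Brownian paths*, Phys. Rev. E **78**, 051102 (2008).

[KM59] S. Karlin, J. McGregor, *Coincidence probabilities*, Pacific J. Math. **9**, 1141 (1959).

[Li12] K. Liechty, *Nonintersecting Brownian motions on the half-line and discrete Gaussian orthogonal polynomials*, J. Stat. Phys. **147**, 582 (2012); arXiv:1111.4239.

[LM15] T. Lévy, M. Maïda, *On the Douglas–Kazakov phase transition*, arXiv:1503.00502.

[LW16] K. Liechty, D. Wang, *Nonintersecting Brownian motions on the unit circle*, Ann. Probab. **44**, 1134 (2016); arXiv:1312.7390.

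[NR17] G. B. Nguyen, D. Remenik, *Extreme statistics of non-intersecting Brownian paths*, Electron. J. Probab. **22** (2017); arXiv:1611.10294.

[Ra26] M. Rahman, *The extreme statistics of some noncolliding Brownian processes*, arXiv:2604.03206.

[SMCF13] G. Schehr, S. N. Majumdar, A. Comtet, P. J. Forrester, *Reunion probability of N vicious walkers: typical and large fluctuations for large N*, J. Stat. Phys. **150**, 491 (2013); arXiv:1210.4438.

[SMCR08] G. Schehr, S. N. Majumdar, A. Comtet, J. Randon-Furling, *Exact distribution of the maximal height of p vicious walkers*, Phys. Rev. Lett. **101**, 150601 (2008).

[ST97] E. B. Saff, V. Totik, *Logarithmic Potentials with External Fields*, Springer (1997).

[TW94] C. A. Tracy, H. Widom, *Level-spacing distributions and the Airy kernel*, Commun. Math. Phys. **159**, 151 (1994).
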